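# TWIN ENERGY LANDSCAPES WITH APPLICATIONS TO THE DETECTION OF MULTIMODALITY

Claude

*Autonomous unpublished manuscript*

We ask whether the density of states and finitely many microcanonical averages, known exactly at every energy, decide whether a distribution is multimodal. We consider smooth confining energies on $\mathbb R^d$ with a unique ground state and finitely many critical points, all nondegenerate. The observables are smooth and, together with the constant, linearly independent on each equi-energy surface above the ground state. For $d\ge4$, exactly the same curves are produced by energies with any prescribed positive number of modes. For $d=3$, the curves can prove that a mode is present but cannot exclude further modes. For $d\le2$, the absence of change points above the ground energy implies unimodality. Applications include a bimodal distribution with the density of states of the standard normal in each dimension $d\ge3$, and a unimodal distribution with the density of states of the four-dimensional normal mixture of Kou, Zhou and Wong.

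**1. Introduction.** An energy-domain Monte Carlo method summarizes a distribution $\pi\propto e^{-h}$ on $\mathbb R^d$ by a few functions of one variable. These are the density of states $\Omega(u)$ and the microcanonical averages $\nu_{g_j}(u)=E(g_j(X)\mid h(X)=u)$ of chosen observables $g_1,\dots,g_r$. Through the Laplace transform, they are equivalent to the partition function and the Boltzmann averages of the $g_j$ at all temperatures.

Kou, Zhou and Wong [9] designed the equi-energy sampler to estimate these curves. For a two-component normal mixture in $\mathbb R^4$ they found a change point at the energy of the second mode and read it as evidence of multimodality. They closed by proposing that the shape of a posterior be inferred from such output. The proposal raises a question that comes before any issue of Monte Carlo error. Call two energies *twins* if their curves coincide. Can a unimodal and a multimodal energy be twins?

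The closest earlier work is local. Kastner, Schreiber and Schnetz [7, 8] computed the singularity that one nondegenerate critical point produces in $\Omega$. Its form depends on the Morse index modulo four, and every critical point is visible when the critical values are distinct. Gomez [4] studied the freedom that a Gaussian partition function leaves to the inverse branches of a one-dimensional potential. In statistics, Donoho [3] showed that the number of modes admits only one-sided nonparametric inference, and Dearborn and Frongillo [2] showed that finitely many expectations do not identify the mode. Our problem imposes a continuum of exact constraints, and these constraints record the critical points.

We show that the answer changes at $d=3$ and again at $d=4$. The main step is a local-to-global principle. Under the independence condition (3) below, a modification of an energy within a connected shell that preserves the singularities of the curves becomes an exact twin after a change of variables. The singularities can in turn be imitated. From dimension three on, a mode and its saddle can be cancelled by critical points of indices two and three. From dimension four on, the singularity of a mode can be produced without any mode.

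Section 2 relates change points to critical points and gives the positive results in low dimensions. Section 3 constructs twins, and Section 4 draws the conclusions about modes. Section 5 treats four examples, and Section 6 discusses the scope of the results.

**2. Change points and critical points.** A *landscape* is a $C^\infty$ function $h$ on $\mathbb R^d$ that tends to $+\infty$ at infinity and has finitely many critical points, all nondegenerate. The index $k(c)$ of a critical point is the number of negative eigenvalues of $\nabla^2h(c)$. A *mode* is a critical point of index zero.

Fix smooth observables, and write $g=(1,g_1,\dots,g_r)$ and $N=r+1$. The case $r=0$ is allowed. Let $\Omega^h_g$ be the $\mathbb R^N$-valued density of the image of $g\,dx$ under $h$. Its components are $\Omega,\nu_{g_1}\Omega,\dots,\nu_{g_r}\Omega$, so $h$ and $h'$ are twins when $\Omega_g^h=\Omega_g^{h'}$ almost everywhere.

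Let $m_u$ be surface measure divided by $|\nabla h|$ on the regular part of $\{h=u\}$. Away from the critical values, $\Omega^h_g(u)=\int g\,dm_u$ is smooth. A *change point* is an energy near which $\Omega_g^h$ has no $C^\infty$ version. For a bounded measurable set $B$, let $\|B\|_h$ be the essential supremum of the density of the image of $1_B\,dx$ under $h$.

At a critical point $c$, choose Morse coordinates $y$, in which $h=h(c)+\frac12\sum\epsilon_jy_j^2$ with $\epsilon_j=\pm1$. Write $g\,dx=\psi_c(y)\,dy$, and for $n\ge0$ put

$$(1)\qquad w_n(c)=\Big(\sum_j\epsilon_j\partial_j^2\Big)^n\psi_c(0),\qquad \sigma_n^h(u)=\sum_{c:\,h(c)=u}(-i)^{k(c)}w_n(c).$$

In particular, $w_0(c)=|\det\nabla^2h(c)|^{-1/2}g(c)$.

LEMMA 1. (i) *An energy $u$ is a change point if and only if some $\sigma_n^h(u)$ is nonzero. The difference $\Omega_g^h-\Omega_g^{h'}$ is smooth near $u$ if and only if $\sigma_n^h(u)=\sigma_n^{h'}(u)$ for all $n$.*

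(ii) *Let $d\ge3$. Then $\|B\|_h<\infty$ for bounded $B$. If compact sets $B_n$ decrease to a set that is $m_u$-null for every $u$, then $\|B_n\|_h\to0$.*

PROOF. Let $\chi$ be a smooth cutoff that equals one near $u$ and whose support contains no other critical value. Stationary phase [6, Section 7.7] gives, as $\xi\to+\infty$,

$$(2)\qquad \int e^{i\xi h}\chi(h)g\,dx\sim\Big(\frac{2\pi}{\xi}\Big)^{d/2}e^{i\pi d/4+i\xi u}\sum_{n\ge0}\frac1{n!}\Big(\frac i{2\xi}\Big)^n\sigma^h_n(u).$$

The left side is the Fourier transform of $\chi\Omega_g^h$. A compactly supported real measure has a smooth density exactly when its transform decays faster than every power. This proves (i).

For $d\ge3$ the transform is integrable, so $\Omega$ is locally bounded. The same argument applies to a quadratic form with a cutoff. By scaling, a Morse ball $\{|y|<\delta\}$ therefore has norm $O(\delta^{d-2})$. After removing such balls, we may assume that $B_1$ contains no critical point. The functions $u\mapsto m_u(B_n)$ are then upper semicontinuous, have a common compact support and decrease to zero. Dini's theorem completes the proof. □

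In low dimensions there are too few indices for all cancellations in (1) to occur.

PROPOSITION 2. *Let $h$ be a landscape.*

(i) *If $d\le2$ and $\Omega$ has no change point above $\min h$, then $h$ has one mode.*

(ii) *If $d\le3$ and a mode of $h$ is the only critical point at its energy, then every twin landscape has a mode at that energy.*

(iii) *If $d\le3$, $h$ has exactly $k\ge1$ modes at energy $u$, and the span of the components of $g$ contains all polynomials of degree at most $2k$, then $u$ is a change point.*

PROOF. (i) By the Morse inequalities, two modes force a critical point of index one. There is no index three, so at that energy the first component of $\sigma_0$ has negative imaginary part.

(ii) The first component of $\sigma_0$ has positive real part. For $d\le3$, only modes contribute positively to it.

(iii) Suppose that $\operatorname{Re}\sigma_0(u)=0$. Then a positive measure on the modes $c_1,\dots,c_k$ and a nonnegative measure on the points of index two have the same moments up to degree $2k$. Integrating $\prod_j|x-c_j|^2$ shows that the second measure is zero. This contradicts the equality of their masses. □

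**3. The construction of twins.** Throughout this section, $d\ge3$ and $h_0$ is a landscape. An interval $[a,b]$ is a *band* if the shell $S=\{a<h_0<b\}$ is connected and, for every $u\in[a,b]$,

$$(3)\qquad 1,g_1,\dots,g_r\ \text{ are linearly independent on the regular part of }\{h_0=u\}.$$

For $r=0$, condition (3) says only that $u>\min h_0$. A *modification* of $h_0$ is a landscape $H$ that equals $h_0$ outside a compact subset of $S$ and maps $S$ into $(a,b)$.

3.1. *Tools.* We use four classical facts.

**(T1)** *The disc theorem* ([13]; [5, Chapter 8, Section 3]). Let $Q_1,\dots,Q_p$ be disjoint closed cubes in a connected open set $V\subset\mathbb R^d$. Let $e_j$ be an orientation-preserving embedding of a neighborhood of $Q_j$ into $V$, with the sets $e_j(Q_j)$ disjoint. Then some diffeomorphism with compact support in $V$ equals $e_j$ near $Q_j$ for every $j$.

**(T2)** *Moser's theorem* [12], in its compactly supported form. Let $\rho>0$ be smooth on a connected open set, and let $\rho-1$ have compact support and integral zero. Then a compactly supported diffeomorphism of that set carries $dx$ to $\rho\,dx$.

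**(T3)** *Creation of a pair* [11, Lemma 8.2]. For $0\le k<d$, there is a smooth function on $\mathbb R^d$ that equals $x_1$ outside a compact set and has exactly two critical points. They are nondegenerate, of indices $k$ and $k+1$, and the first has the smaller value.

**(T4)** *Cancellation of minima* [11, Theorem 8.1]. A Morse function on a connected compact cobordism with nonempty lower boundary can be changed, away from the boundary, into one with no critical point of index zero.

A *tube* of a landscape $H$ is an open set with coordinates $(t,z)$, ranging over an interval $I$ times a ball in $\mathbb R^{d-1}$, in which $H=t$. An *ascending arc* is a compact piece of a nonconstant gradient line. The gradient flow provides arbitrarily thin tubes around any such arc.

A rescaled copy $f$ of the function in (T3) fits into any tube and takes its values in $I$. Replace it by $\tau(f(\tau^{-1}(t),z))$, where $\tau$ is a compactly supported diffeomorphism of $I$. This moves the two critical values to any prescribed $\alpha<\beta$ in $I$. We call the operation *inserting a $(k,k+1)$ pair at $(\alpha,\beta)$*. Using disjoint subtubes, we can repeat it any finite number of times.

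3.2. *The smooth part of the curves.* We first show that the change points are the only obstruction.

THEOREM 3. *Let $H$ be a modification of $h_0$ in a band, and suppose that $\Omega_g^H-\Omega_g^{h_0}$ is smooth. Then there is a diffeomorphism $\Phi$ with compact support in $S$ such that $H\circ\Phi$ is a twin of $h_0$.*

PROOF. We make $H$ equal to $h_0$ on cubes that fill nearly all of each equi-energy surface. We then control the gaps between the cubes and remove the remaining error exactly. Below, $m_u$ refers to $h_0$, and $C$ is the critical set of $H$.

*Step 1: the cubes.* Choose a nonempty compact connected set $K\subset S$ containing $\{H\ne h_0\}$. For $a<u<b$, the set $\{H=u\}$ separates $\mathbb R^d$, so it contains a regular point. Hence finitely many ascending arcs of $H$ in $S$ have energy ranges whose interiors cover $h_0(K)$. We take them on distinct gradient lines, so they are disjoint. Add finitely many smooth arcs to obtain a compact set $\Gamma\subset S$ with $K\cup\Gamma$ connected. Since $d\ge3$, $\Gamma$ is $m_u$-null for every $u$.

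We next choose a dyadic grid whose hyperplanes are $m_u$-null for every $u$. For all but countably many directions $v$, the set where $\nabla h_0$ is parallel to $v$ has volume zero. By Fubini's theorem, almost every hyperplane normal to such a $v$ meets this set in zero $(d-1)$-dimensional measure. At its other points, the hyperplane is transversal to the level sets. Thus we may take an orthonormal frame of such directions and almost any translate of its dyadic grid.

Choose a dyadic length $s_0$ so small that every cube $Q$ of side at most $s_0$ that meets $K$ lies in $S$ and has $h_0(Q)$ interior to the range of one of the ascending arcs. Call a closed dyadic cube *admissible* if:

- its side is at most $s_0$;
- it misses $\Gamma\cup C$;
- one of the partial derivatives of $h_0$ has no zero on it.

Every regular point of $h_0$ outside $\Gamma\cup C$ lies in a maximal admissible cube, and these cubes have disjoint interiors. Enumerate them. Let $Z_n$ be the union of the first $n$, each shrunk about its center by the factor $1-1/n$. Then $Z_n$ consists of disjoint closed cubes, $Z_n\subset\operatorname{int}Z_{n+1}$, and by Lemma 1(ii),

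$$(4)\qquad \varepsilon_n:=\big\|h_0^{-1}[a,b]\setminus\operatorname{int}Z_n\big\|_{h_0}\longrightarrow0 .$$

By (3), each level $u\in[a,b]$ contains $N$ regular points at which the values of $g$ form a basis. After a small displacement within the level set, these points lie in some $\operatorname{int}Z_n$. The same then holds at nearby levels. By compactness, there are an integer $n_0$ and a smooth function $\zeta\ge0$, with compact support in $\operatorname{int}Z_{n_0}$, such that

$$(5)\qquad \int\zeta\,gg^{\mathsf T}dm_u\quad\text{is positive definite for all }u\in[a,b].$$

We fix $\zeta$ and take $n\ge n_0$ large. Implied constants below do not depend on $n$.

*Step 2: matching on the cubes.* Call a cube of $Z_n$ *active* if it meets $K$. Remove the other cubes from $S$, and let $V$ be the component of the remainder that contains $K\cup\Gamma$. It contains all active cubes. Choose disjoint tubes of $H$ in $V\setminus C$ around the ascending arcs.

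Near an active cube $Q$, the function $h_0$ and $d-1$ of the coordinates, denoted $x'$, form a chart. Assign $Q$ to an arc whose range contains $h_0(Q)$ in its interior. In the coordinates of its tube, define

$$e_Q(x)=(h_0(x),\,z_Q+\delta x').$$

For distinct centers $z_Q$ and small $\delta$, the images are disjoint. Reflecting one coordinate of $x'$ if necessary, we make $e_Q$ orientation preserving.

By (T1), some diffeomorphism $\Theta$ with compact support in $V\setminus C$ equals $e_Q$ near every active cube. Put $h_1=H\circ\Theta$. Since $H\circ e_Q=h_0$, the closure $K_1$ of $\{h_1\ne h_0\}$ is a compact subset of the connected open set $U=V\setminus Z_n$. By (4),

$$\|U\|_{h_0}\le\varepsilon_n,\qquad \operatorname{vol}(U)\le(b-a)\varepsilon_n .$$

*Step 3: the gaps.* Fix a smooth probability density $\kappa$, independent of $n$, supported in the interior of the range of the first ascending arc. For small $\delta$, the tube of this arc has a subtube that misses all the sets $e_Q(Q)$. Its preimage under $\Theta$ is a tube of $h_1$ in $U\setminus C$. A product measure in tube coordinates gives a smooth probability density $\theta$, with compact support in $U\setminus C$, whose image under $h_1$ has density $\kappa$.

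By Lemma 1(ii), we can choose an open neighborhood $B$ of $C$ with $\|B\|_{h_1}\le\varepsilon_n$, and $0<\delta'<1$ with $\delta'\|K_1\|_{h_1}\le\varepsilon_n$. Let $0\le\chi\le1$ be smooth, compactly supported in $U\setminus C$, and equal to one on $K_1\setminus B$. Set

$$\rho=1-(1-\delta')\chi+(1-\delta')\Big(\int\chi\,dx\Big)\theta .$$

By (T2), a diffeomorphism $\Xi$ with compact support in $U\setminus C$ carries $dx$ to $\rho\,dx$. Put $h_2=h_1\circ\Xi$. On $U$,

$$\rho\le1_{U\setminus K_1}+1_B+\delta'1_{K_1}+\operatorname{vol}(U)\,\theta .$$

Since $h_1=h_0$ off $K_1$, it follows that $\|U\|_{h_2}\le(3+(b-a)\sup\kappa)\varepsilon_n$.

Now $h_2=h_0$ outside a compact subset of $U$. Therefore

$$R(u)=\int_{h_0\le u}g\,dx-\int_{h_2\le u}g\,dx$$

has compact support in $(a,b)$, and its derivative is $O(\varepsilon_n)$. The landscapes $h_2$ and $H$ have the same critical points and agree near them. By the hypothesis and Lemma 1(i), $R$ is smooth. Hence $\|R\|_{C^1}=O(\varepsilon_n)$.

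*Step 4: the exact correction.* Let $\varphi_s$ be the flow of $\nabla h_0/|\nabla h_0|^2$ near the support of $\zeta$. For small $l\in\mathbb R^N$, define the smooth function

$$F(u,l)=\int\!\!\int_0^{\zeta(x)\,l\cdot g(x)}g(\varphi_s(x))\det D\varphi_s(x)\,ds\,dm_u(x).$$

We have $F(u,0)=0$, and $\partial_lF(u,0)$ is the matrix in (5). The implicit function theorem gives a smooth $\Lambda$ near $[a,b]\times\{0\}$, independent of $n$, with $F(u,\Lambda(u,v))=v$ and $\Lambda(u,0)=0$.

Put $\lambda(u)=\Lambda(u,R(u))$, extended by zero outside $[a,b]$. It has compact support in $(a,b)$, and $\|\lambda\|_{C^1}=O(\varepsilon_n)$. For large $n$, the map

$$\Psi(x)=\varphi_{s(x)}(x),\qquad s(x)=\zeta(x)\,\lambda(h_0(x))\cdot g(x),$$

is $C^1$-close to the identity. It is thus a diffeomorphism, with compact support in $S\cap\operatorname{int}Z_{n_0}$, and it is increasing along each flow line. Consequently $\Psi(\{h_0\le u\})$ differs from $\{h_0\le u\}$ by the signed region swept out between each point $x$ of level $u$ and $\Psi(x)$. The integral of $g$ over this region is $F(u,\lambda(u))=R(u)$.

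Since $h_2=h_0$ on $Z_n$, the landscape $h=h_2\circ\Psi^{-1}$ satisfies

$$\int_{h\le u}g\,dx=\int_{h_2\le u}g\,dx+R(u)=\int_{h_0\le u}g\,dx$$

for every $u$. We take $\Phi=\Theta\circ\Xi\circ\Psi^{-1}$. □

REMARK 4. In this proof we may enlarge $K$, add ascending arcs, decrease $s_0$, and assign each active cube to any arc with a suitable range. Since $\Psi$ maps each cube of $Z_n$ onto itself, $\Phi(Q)=e_Q(Q)$ and $h(Q)=h_0(Q)$ for active $Q$. Also $\int|h-h_0|\,dx=O(\varepsilon_n)$.

3.3. *Prescribing the change points.* The infinitely many equations of Lemma 1(i) can be solved once $H$ has enough critical points of the right indices.

THEOREM 5. *Let $H$ be a modification of $h_0$ in a band. Assume the following for each $u\in(a,b)$ and $j\in\{0,1\}$. If $H$ or $h_0$ has a critical point of energy $u$ and index congruent to $j$ modulo $2$, then $H$ has, at energy $u$, at least $N$ critical points in each of the index classes $j$ and $j+2$ modulo $4$. Then $H\circ\Phi$ is a twin of $h_0$ for some diffeomorphism $\Phi$ with compact support in $S$.*

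PROOF. For each critical point $c\in S$ of $H$, we choose a new position $x_c\in S$ and a new germ there. The positions will be distinct. The germ is $H(c)+\frac12\sum\epsilon_ly_l^2$, of index $k(c)$, in the coordinates defined by

$$x=x_c+(\tau_c(y_1),y_2,\dots,y_d),\qquad \tau_c(s)\sim\sum_{n\ge0}t_{c,n}s^{2n+1},\quad t_{c,0}>0 .$$

Thus $\psi_c(y)=g(x)\tau_c'(y_1)$.

In (1), even indices contribute to the real part and odd indices to the imaginary part. So for each pair $(u,j)$ that occurs, we must solve

$$(6)\qquad \sum_c\pm\,w_n(c)=v_n,\qquad n\ge0 .$$

The sum is over the critical points of $H$ with that energy and parity, and the vectors $v_n\in\mathbb R^N$ are determined by $h_0$. Each sign occurs at least $N$ times.

By (3), there are $p_1,\dots,p_N\in S$ for which the $g(p_l)$ form a basis. Put $v=\sum_lg(p_l)$. Near each $p_l$, place one point of each sign. If they are close enough, then for either sign the values of $g$ at these $N$ points form a basis in which $v$ has positive coordinates. Place the remaining points anywhere, with $t_{c,0}=1$.

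Since $w_0(c)=t_{c,0}\,g(x_c)$, equation (6) for $n=0$ prescribes the difference $v'$ between the weighted sums over the two bases. Choose the weights so that these sums are $Mv+v'$ and $Mv$. For large $M$, all weights are positive.

For $n\ge1$, the vector $w_n(c)$ involves only Taylor coefficients of $\psi_c$ of degree $2n$. Hence

$$w_n(c)=\epsilon_1^n(2n+1)!\;t_{c,n}\,g(x_c)+(\text{terms determined by }t_{c,0},\dots,t_{c,n-1}).$$

The $g(x_c)$ span $\mathbb R^N$, so (6) can be solved successively for every $n$. Borel's lemma gives smooth functions $\tau_c$ with the resulting Taylor series.

Now map a small cube around each $x_c$ to a neighborhood of $c$ by identifying Morse coordinates, changing the sign of one coordinate if orientation requires it. By (T1), these maps extend to a diffeomorphism $\Theta_0$ with compact support in $S$. The modification $H\circ\Theta_0$ has exactly the chosen critical germs in $S$. By Lemma 1(i), Theorem 3 applies to it. □

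**4. The number of modes.** For $d\ge4$, the indices $1,2,3,4$ represent all classes modulo four. The hypothesis of Theorem 5 can therefore be met without creating any mode.

THEOREM 6. *Let $d\ge4$ and let $h_0$ be a landscape.*

(i) *Let $H$ be any modification of $h_0$ in a band, and let $\eta>0$. Then $h_0$ has a twin $H'\circ\Phi$, where $\Phi$ is a diffeomorphism with compact support in $S$, and $H'$ is a modification with the same modes as $H$ and with $\sup|H'-H|<\eta$.*

(ii) *Suppose that $h_0$ has a unique global minimizer and that (3) holds for all $u>\min h_0$. Then for every $m\ge1$, some twin landscape has exactly $m$ modes and equals $h_0$ outside a compact set.*

PROOF. (i) Let $u$ range over the critical values of $H$ and $h_0$ in $(a,b)$. Choose disjoint tubes of $H$ in $S$, one through a regular point of each such level, with energy ranges shorter than $\eta$. Take $\delta>0$ so small that $u\pm\delta$ lie in the corresponding range and the intervals $[u-\delta,u+\delta]$ are disjoint.

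In each tube, insert $N$ pairs of each of the types $(1,2)$ and $(3,4)$ at $(u-\delta,u)$. Do the same at $(u,u+\delta)$. Level $u$ now has at least $N$ critical points of each index $1,2,3,4$. Level $u-\delta$ has only indices $1$ and $3$, and level $u+\delta$ has only indices $2$ and $4$, with $N$ points of each. Theorem 5 applies to the resulting $H'$.

(ii) Take $a$ slightly above $\min h_0$, so that $\{h_0\le a\}$ is a disc containing one critical point. Take $b$ above all critical values. The set $\{h_0\le b\}$ is a deformation retract of $\mathbb R^d$, so it is connected. Its interior stays connected when the disc is removed, and hence $[a,b]$ is a band. By (T4), some modification has no mode in $S$. Insert $m-1$ pairs of type $(0,1)$ and apply (i). □

Modes can be added already in dimension three. The depth of the new well, and the region that it occupies, can also be prescribed.

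THEOREM 7. *Let $d\ge3$, and let $[a,b]$ be a band containing no critical value of $h_0$. Let $a<\alpha<\beta<b$, let $E\subset\{\alpha<h_0<\beta\}$ be measurable, and let $\eta>0$. Suppose that $m\ge N$, or that $m=1$ and $d\ge4$.*

*Then some modification $h$ is a twin of $h_0$ and has exactly $m$ additional modes, all of energy $\alpha$. One of them is the only critical point in its component $A$ of $\{h<\beta\}$, and*

$$\operatorname{vol}(A\,\triangle\,E)<\eta,\qquad\int|h-h_0|\,dx<\eta .$$

PROOF. The gradient flow gives tubes with energy range $(a,b)$. If $m\ge N$, insert $m$ pairs of type $(0,1)$ and $N$ pairs of type $(2,3)$ at $(\alpha,\beta)$. Otherwise insert one $(0,1)$ pair at $(\alpha,\beta)$, together with $N$ pairs of each of the types $(1,2)$ and $(3,4)$ at both $(\alpha-\delta,\alpha)$ and $(\beta,\beta+\delta)$. In either case Theorem 5 applies.

Let $H$ denote the modification to which its proof applies Theorem 3. It has no critical value in $(\alpha,\beta)$. The component $A_H$ of $\{H<\beta\}$ containing a given new mode therefore retracts, under the gradient flow, to a small ball about that mode. It lies in $\{\alpha\le H<\beta\}$ and contains no other critical point.

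We now use Remark 4. Choose a compact interval $J\subset(\alpha,\beta)$ such that $h_0^{-1}(J)$ fills nearly all of $\{\alpha<h_0<\beta\}$, and include $h_0^{-1}(J)$ in $K$. Add two ascending arcs whose ranges lie in $(\alpha,\beta)$ and contain $J$ in their interiors. Take the first, with its tube, in $A_H$. Take the second, with its tube, in the component of $\{H<\beta\}$ containing a global minimizer. For small $s_0$, approximate $E$ in volume by a union $E'$ of dyadic cubes of side $s_0$.

Let $Y$ be the union of the cubes of $Z_n$ that meet $h_0^{-1}(J)$. Assign such a cube to the first arc if it lies in $E'$, and to the second otherwise. Then $A=\Phi^{-1}(A_H)$ satisfies $A\cap Y=E'\cap Y$. The set $Y$ lies in both $\{\alpha<h_0<\beta\}$ and $\{\alpha<h<\beta\}$. These two sets have equal volume, and $Y$ fills all but an arbitrarily small part of the first. This proves the first bound, and Remark 4 gives the second. □

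REMARK 8. The dimension restrictions are sharp. By Proposition 2(ii), Theorem 6(ii) fails for $d=3$. By Proposition 2(i), Theorem 7 fails for $d\le2$. By Proposition 2(iii), if $d=3$ and all polynomials of degree at most $D$ are observed, Theorem 7 requires $m>D/2$.

For the density of states alone, let $h_0$ have distinct critical values and $m_0$ modes. The numbers of modes of its twin landscapes are then exactly the integers $m\ge m_0$ if $d=3$, and all integers $m\ge1$ if $d\ge4$.

**5. Applications.**

5.1. *The standard normal distribution.* Let $d\ge3$, $h_0=|x|^2/2$ and $r=0$. Apply Theorem 7 with $m=1$, $\alpha$ small, $\beta$ large and $E=\{\alpha<h_0<\beta,\ x_1>0\}$. We obtain a smooth density with five critical points, two of which are modes. At $T=1$, the two wells have probabilities as close to $1/2$ as we wish, and the barrier between them is as high as we wish. Yet at every temperature, $Z(T)=(2\pi T)^{d/2}$ and $2h(X)/T$ has exactly the $\chi^2_d$ distribution.

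5.2. *The four-dimensional normal mixture.* The energy in equation (12) of [9] can be written as

$$h_0(x)=W(x_1)+x_2^2+x_3^2+x_4^2,\qquad W(t)=t^2+9-\log\cosh(6t+\log2).$$

The function $W'(t)=2t-6\tanh(6t+\log2)$ changes sign in each of $(-\infty,-1)$, $(-1,0)$ and $(0,\infty)$, while $W''$ has only two zeros. So $h_0$ is a landscape with two modes and one saddle. Its global minimizer is unique, since $W(t)<W(-t)$ for $t>0$.

Suppose that a nonzero polynomial $P$ vanishes on the regular part of a level $u>\min h_0$. Choose a unit vector $\omega\in\mathbb R^3$ with $P(t,s\omega)\not\equiv0$. Then $s=\sqrt{u-W(t)}$ is algebraic on an interval, and hence so is $W'$. This is impossible, because $W'$ has infinitely many complex poles. Thus (3) holds for the monomials up to any degree $D$.

By Theorem 6, for every $D$ there is a smooth density on $\mathbb R^4$ with *one* mode that has the same density of states as this mixture and the same microcanonical moments up to degree $D$. In particular, it has the change point near $u=1.4$ reported in [9]. The indicator of $\{x_1>0\}$, whose average is also plotted there, is not smooth and is not covered by this statement.

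5.3. *Microcanonical means and covariances.* For the most common choice of observables, we can say exactly when the curves certify that a landscape with one critical point is unimodal. This also shows that (3) cannot be dropped.

COROLLARY 9. *Let $d\ge3$, let the landscape $h_0$ have one critical point, and let the observables be the monomials of degrees one and two. If every level set above the minimum is an ellipsoid, then $h_0$ has no twin landscape but itself. Otherwise it has a multimodal twin, which can be taken bimodal if $d\ge4$.*

PROOF. Suppose that $\{h_0=u\}$ is an ellipsoid, and let $P$ be a quadratic polynomial that is negative inside it and positive outside. For a twin $h$, as in the bathtub principle [10, Theorem 1.14],

$$0=\int_{h\le u}P\,dx-\int_{h_0\le u}P\,dx=\int_{\{h\le u\}\triangle\{h_0\le u\}}|P|\,dx .$$

If this holds for every $u>\min h_0$, then $h=h_0$.

Conversely, suppose that a nonzero polynomial $P$ of degree at most two vanishes on $\{h_0=u\}$. After a change of sign, $P(x_0)<0$ at some $x_0$ with $h_0(x_0)<u$. Every line through $x_0$ meets the level set on both sides of $x_0$. Hence the quadratic part of $P$ is positive definite, and the level set is the ellipsoid $\{P=0\}$.

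So (3) holds at any level that is not an ellipsoid, and therefore at nearby levels. The corresponding shell is an interval times a sphere, and Theorem 7 applies. □

5.4. *A polynomial illustration.* Exact cancellation also occurs for polynomials, if the ground state is allowed to be degenerate. For an odd polynomial $p$, consider

$$(7)\qquad h_p(x,y,z)=x^2+\big(y^2+z^2-p(x)\big)^2 .$$

The substitution $v=y^2+z^2-p(x)$ gives

$$\operatorname{vol}\{h_p\le u\}=\pi\,\operatorname{area}\{(x,v):x^2+v^2\le u,\ v>-p(x)\}=\frac{\pi^2u}2 ,$$

because $(x,v)\mapsto(-x,-v)$ exchanges the two sides of the curve $v=-p(x)$. The same reflection underlies the invariance property of skew-symmetric distributions [1]. Thus every $h_p$ has the constant density of states of the convex polynomial $x^2+(y^2+z^2)^2$.

Take $p(x)=M(x^3-x)$ with $M\ge3$. Then $h_p(0,0,0)=0$ and $h_p(1,0,0)=1$, while $h_p>4M^2/27>1$ on the plane $x=1/\sqrt3$ that separates these points. There is therefore a second well beyond this plane, behind a barrier of order at least $M^2$. As $M\to\infty$, the probability of that half-space at $T=1$ tends to $2\pi^{-1/2}\int_1^\infty e^{-x^2}dx\approx0.157$.

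**6. Discussion.** For $d\ge4$, under the hypotheses of Theorem 6(ii), a change point is neither necessary nor sufficient for multimodality, and no other feature of the curves can replace it. Changing the temperature or energy ladder does not help. Twins have the same energy distribution and the same microcanonical averages under each tempered and truncated target of the equi-energy sampler.

An inference about modes from these curves must therefore rest on a further assumption. Distinct critical values exclude cancellation, and Proposition 2(ii) then identifies the modes when $d\le3$. Theorem 3 shows that this assumption does not help through the smooth part of the curves. Bounds on derivatives are another possibility, since the construction of Section 3 uses thin regions with large gradients. The sampled states themselves may, of course, reveal what their averages conceal.

We leave two questions open. The first is whether the twins of Theorems 6 and 7 can be real analytic when $h_0$ and $g$ are, if agreement outside a compact set is no longer required. The second is whether a multimodal polynomial with only nondegenerate critical points can have the density of states of the standard normal distribution.
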